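# On the Worst-Case Loss of Householder Linear Combination Procedures for Three or More Normal Populations

Claude

*Autonomous unpublished manuscript*

## Introduction:

Decell and Smiley [1] proposed the following process for choosing $k$ linear combinations of $n$ measurements. A criterion $\Psi$ is given that depends only on the row space of a $k\times n$ matrix of rank $k$. One starts from $[I_k|Z]$, where $Z$ is a zero block, and at each step applies the Householder transformation that makes $\Psi$ largest. They asked whether this leads to the absolute maximum.

Tally [2] showed that it need not, using a function built for the purpose from Urysohn's lemma. His example leaves open how the process performs on the criteria actually used in feature selection. We determine its worst case, up to an absolute constant, for two such criteria, for any $m\ge3$ normal populations, and for $n\ge 2k$. We also allow $r$ transformations at each step.

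Let $\mathcal P_i=N(\mu_i,\Sigma_i)$, $i=1,\dots,m$, be nonsingular populations on $\mathbb R^n$ with positive prior probabilities $\pi_i$. Let $T$ be the covariance matrix of their mixture. For a subspace $V$, let $\mathcal P_i^V$ be the distribution of the features whose coefficient vectors lie in $V$. Let $M_V$ denote the compression of a symmetric matrix $M$ to $V$. The criteria are

$$D(V)=\sum_{i,j}\pi_i\pi_j\,\mathrm{KL}(\mathcal P_i^V\|\mathcal P_j^V),\qquad 
\Lambda(V)=\tfrac12\log\det T_V-\tfrac12\sum_i\pi_i\log\det(\Sigma_i)_V ,$$

where KL is the Kullback–Leibler divergence. The first is the average divergence, used with Householder transformations in [3]. The second is the criterion of heteroscedastic and of information discriminant analysis [4, 5].

A *run* is a sequence $V_0,V_1,\dots$ of $k$-dimensional subspaces in which $V_{t+1}$ maximizes $\Psi$ among the images of $V_t$ under products of $r$ Householder transformations. Ties are broken arbitrarily. The process of [1] is the case $r=1$. Write $\Psi_\infty=\lim\Psi(V_t)$, and write $\Psi^*$ for the absolute maximum. We assume that the populations are not all equal, so $\Psi^*>0$. The letter $c$ denotes positive absolute constants.

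**Theorem 1.** Let $\Psi$ be $D$ or $\Lambda$, let $1\le r<k<n$, and put
$$\rho=\frac{m(k-r)}{\max\{r,\;k/m\}} .$$

i) Every run, from every start, satisfies $\Psi^*\le(1+32\rho)\Psi_\infty$. When $r=1$, it satisfies $\Psi^*\le(1+m\min\{k,4m\})\Psi_\infty$.

ii) If $m\ge3$ and $n\ge2k$, then for any priors there are populations with mean zero for which every run from $[I_k|Z]$ satisfies $\Psi^*\ge(1+c\rho)\Psi_\infty$.

Thus, for $3\le m\le k\le n/2$, the original process is guaranteed a fraction of the maximum of exact order $1/m^2$, whatever the covariances. Additional reflections do not change this order until $r$ exceeds $k/m$. Three populations can cost a fixed fraction of the maximum even when half of the features may be replaced at each step. No $r<k$ ensures convergence to the maximum, while for $r=k$ a step is an exhaustive search.

Ordinary local maxima have no guarantee of this kind. For covariances $I$ and $\mathrm{diag}(1+\varepsilon,\frac12)$ with equal means, the first coordinate is a local maximum of $D$ with value $O(\varepsilon^2)$.

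The examples in Theorem 1 are nearly singular. The next two theorems show that one factor of $m$ can be removed, either by a bound on the covariance ratios or by a better start, and that the other remains.

**Theorem 2.** Let $\Psi=D$, $r=1$ and $2\le k<n$.

i) If $\Sigma_i\preceq\kappa\Sigma_j$ for all $i,j$, then every run satisfies $D^*\le(1+2\kappa^2m)D_\infty$.

ii) If $n\ge2k$ and the priors are equal, then for every $\kappa>1$ there are such populations for which every run from $[I_k|Z]$ satisfies $D^*\ge c\min\{m,k\}D_\infty$.

**Theorem 3.**

i) For $\Psi=D$ or $\Lambda$, a start $V_0$ with $\Psi(V_0)\ge\Psi^*/(3m)$ can be computed from $m$ symmetric eigenvalue problems.

ii) Let $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm, given rational means and covariances, always finds $V$ with $D(V)\ge m^{-1+\varepsilon}D^*$. This holds already for $k=1$ and equal priors.

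We have not optimized the constants, and we do not determine the worst case for $m=2$ or $n<2k$.

For two populations with equal means, the best features solve an eigenvalue problem [6]. Chen and Kortje [7] give eigenvector constructions for unequal means, and Theorem 3(i) uses the same ingredients. Nakashima and Maehara [8] analyze greedy selection of subspaces under a hypothesis of diminishing returns, whereas our examples exploit increasing returns. We know of no earlier worst-case bound for the Householder process with three or more populations of unequal covariance. Ideas borrowed for the constructions are credited where they occur.

## Preliminaries:

**Definition 1.** Let $\mathcal S_n^k$ be the compact space of $k$-dimensional subspaces of $\mathbb R^n$. For $V\in\mathcal S_n^k$, let
$$\mathcal N(V)=\{V'\in\mathcal S_n^k:\dim(V\cap V')\ge k-r\}.$$
We write $Q_V$ for the orthogonal projection onto $V$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $[A,B]=AB-BA$.

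**Proposition 1** (Tally [2, Proposition 5]). The images of $V$ under products of $r$ Householder transformations are exactly the members of $\mathcal N(V)$.

*Proof:* A product of $r$ reflections fixes pointwise a subspace of codimension at most $r$, so every image lies in $\mathcal N(V)$.

Conversely, suppose that $V\cap V'$ has dimension $k-1$. Choose unit vectors $v\in V$ and $v'\in V'$ orthogonal to it. The reflection along $v-v'$ carries $V$ to $V'$. Each member of $\mathcal N(V)$ is reached by at most $r$ such exchanges. Spare steps are filled by reflections along vectors of the current subspace. ∎

The sets $\mathcal N(V)$ and both criteria are preserved by invertible linear changes of coordinates. Hence any start can be made into $[I_k|Z]$, and we may choose the inner product freely.

**Definition 2.** Let $\mathcal P_0$ be the normal distribution having the mean and covariance of the mixture. Put $\chi=1$ if $\Psi=D$ and $\chi=0$ if $\Psi=\Lambda$. For a subspace $W$ of any dimension, and for $\theta>0$, let
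$$\psi_j(W)=\mathrm{KL}(\mathcal P_j^W\|\mathcal P_0^W)+\chi\,\mathrm{KL}(\mathcal P_0^W\|\mathcal P_j^W),$$
$$\phi(\theta)=\theta-1-\log\theta+\chi(\theta^{-1}-1+\log\theta).$$
The function $\phi$ decreases on $(0,1]$, vanishes at $1$, and increases on $[1,\infty)$.

**Proposition 2.** We have $\Psi=\sum_j\pi_j\psi_j$. Each $\psi_j$ is nonnegative and does not decrease when $W$ is enlarged. In coordinates where $\mathcal P_0=N(0,I)$,
$$2\psi_j(W)=\sum_a\phi(\theta_a)+\max_{0\ne x\in W}\frac{(x^T\mu_j)^2}{x^Tx}+\chi\max_{0\ne x\in W}\frac{(x^T\mu_j)^2}{x^T\Sigma_jx},\tag{1}$$
where the $\theta_a$ are the eigenvalues of $(\Sigma_j)_W$.

*Proof:* Equation (1) is the usual formula for normal distributions, and monotonicity is the data processing inequality. Since $\sum_j\pi_j(\Sigma_j+\mu_j\mu_j^T)=I$, averaging (1) with $\chi=0$ gives $\Lambda$.

The logarithm of $d\mathcal P_0^W/d\mathcal P_j^W$ is quadratic, so it has the same expectation under the mixture as under $\mathcal P_0$. Therefore
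$$\sum_i\pi_i\mathrm{KL}(\mathcal P_i^W\|\mathcal P_j^W)=\sum_i\pi_i\mathrm{KL}(\mathcal P_i^W\|\mathcal P_0^W)+\mathrm{KL}(\mathcal P_0^W\|\mathcal P_j^W).$$
Averaging over $j$ gives the assertion for $D$. ∎

## Upper Bounds for the Loss:

We view a step as a deletion of features followed by an insertion. Each operation costs one factor of $m$.

**Proposition 3.** Let $W$ be any subspace and let $U\in\mathcal S_n^k$. There is a subspace $W'\supset W$ with $\dim W'\le\dim W+r$ and
$$\Psi(W')-\Psi(W)\ge\frac r{mk}\bigl(\Psi(U)-\Psi(W)\bigr).$$

*Proof:* By Proposition 2, some $j$ satisfies
$$\pi_j\bigl(\psi_j(W+U)-\psi_j(W)\bigr)\ge\bigl(\Psi(U)-\Psi(W)\bigr)/m .$$
Condition on the features in $W$. The conditional covariances under $\mathcal P_j$ and $\mathcal P_0$ are constant positive definite forms on $(W+U)/W$. Choose a basis $y_1,\dots,y_d$, with $d\le k$, that diagonalizes both.

These features are conditionally independent under both distributions. By the chain rule for KL, there are numbers $g_a\ge0$ such that adjoining any subset of the $y_a$ to $W$ increases $\psi_j$ by the sum of the corresponding $g_a$. Adjoin the $\min\{r,d\}$ features with the largest $g_a$. This obtains at least $r/k$ of the total increase of $\psi_j$, and no other $\psi_i$ decreases. ∎

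**Proposition 4.** Let $V\in\mathcal S_n^k$, let $1\le s<k$, and let $J$ be a set of $q\ge1$ indices. There is a subspace $W\subset V$ of codimension $s$ such that
$$\psi_j(W)\ge(1-4qs/k)\,\psi_j(V)\qquad\text{for all }j\in J.$$

*Proof:* We may assume $k>4qs$. Put $h=\lfloor(k-s)/q\rfloor$. Since $s+2q-1\le2qs$, we have $h-1\ge k/(2q)>2$.

For each $j\in J$, select $h$ vectors of $V$. Two of them attain the maxima in (1). The others are orthonormal eigenvectors of $(\Sigma_j)_V$ with the $h-2$ largest values of $\phi$. As $qh\le k-s$, some $W$ of codimension $s$ contains all the selected vectors.

Fix $j\in J$. The two maxima in (1) are the same for $W$ as for $V$, and the selected eigenvalues are retained. Let $\theta_1\ge\dots\ge\theta_d$ be the unselected eigenvalues on $V$. Each satisfies
$$\phi(\theta_a)\le 2\psi_j(V)/(h-1).$$
The remaining eigenvalues on $W$ interlace them: $\theta_a\ge\theta'_a\ge\theta_{a+s}$.

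Write $\phi=\phi_++\phi_-$, where $\phi_+$ vanishes on $(0,1]$ and $\phi_-$ vanishes on $[1,\infty)$. Then $\phi_+(\theta'_a)\ge\phi_+(\theta_{a+s})$ and $\phi_-(\theta'_a)\ge\phi_-(\theta_a)$. Hence the sum in (1) falls by at most $2s\max_a\phi(\theta_a)$. The relative loss is at most $2s/(h-1)\le4qs/k$. ∎

**Proposition 5.** Suppose that $0<\alpha\le1$ and that every $V\in\mathcal S_n^k$ has a subspace $W$ of codimension $r$ with $\Psi(W)\ge(1-\alpha)\Psi(V)$. Then every run satisfies
$$\Psi(V_t)\ge\frac{1-e^{-\alpha t}}{1+\alpha mk/r}\,\Psi^* .$$

*Proof:* Put $\beta=r/(mk)$. Choose $W\subset V_t$ by the hypothesis, and apply Proposition 3 with $U$ an absolute maximizer. Enlarge $W'$ to dimension $k$ if necessary. It then belongs to $\mathcal N(V_t)$, so
$$\Psi(V_{t+1})\ge(1-\alpha)(1-\beta)\Psi(V_t)+\beta\Psi^* .$$
Iterate this inequality, using $\Psi(V_0)\ge0$ and $1-\alpha-\beta\le(1-\alpha)(1-\beta)\le e^{-\alpha}$. ∎

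*Proof of Theorem 1(i):* Proposition 4, applied to all indices, permits $\alpha=\min\{1,4mr/k\}$. Hence
$$\Psi^*\le\bigl(1+m\min\{k/r,4m\}\bigr)\Psi_\infty .$$
This is the stated bound for $r=1$. The factor is at most $1+8\rho$ when $r\le k/2$.

Now let $r>k/2$, and put $s=k-r$ and $q=\lfloor k/(8s)\rfloor$. Every subspace $U$ of dimension at most $r$ lies in a member of $\mathcal N(V_0)$, so $\Psi(V_1)\ge\Psi(U)$. Let $V^*$ be an absolute maximizer.

- If $q\ge m$, apply Proposition 4 to $V^*$ and all indices. It gives $U$ with $\Psi^*\le(1+8ms/k)\Psi(U)$.
- If $1\le q<m$, apply it to the $q$ indices with the largest $\pi_j\psi_j(V^*)$. It gives $U$ with $\Psi^*\le(2m/q)\Psi(U)\le(32ms/k)\Psi(U)$.
- If $q=0$, apply Proposition 3 with $W=0$. It gives $U$ with $\Psi^*\le2m\Psi(U)\le(16ms/k)\Psi(U)$.

Since $ms/k\le\rho$, the bound follows. ∎

*Proof of Theorem 2(i):* By Proposition 5, it suffices to find in each $V$ a hyperplane that loses at most $2\kappa^2D(V)/k$.

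Restrict all forms to $V$, and choose coordinates there with $\Sigma_1=I$. Write $B_i=\Sigma_i^{-1}$. For a pair $i,j$, put $\delta=\mu_i-\mu_j$ and $\Delta=B_j-B_i$. Twice the symmetric divergence of the pair is
$$e_{ij}=\operatorname{tr}(\Sigma_j\Delta\Sigma_i\Delta)+\delta^TB_i\delta+\delta^TB_j\delta ,$$
where the trace equals $\operatorname{tr}(B_j\Sigma_i+B_i\Sigma_j)-2k$.

Let $\xi$ be a unit vector and put $b_i=\xi^TB_i\xi\ge1/\kappa$. Restriction to $\xi^\perp$ replaces $B_i$ by $B_i-B_i\xi\xi^TB_i/b_i$. Since $B_j\Sigma_iB_j=2B_j-B_i+\Delta\Sigma_i\Delta$, the quantity $e_{ij}$ falls by
$$2-\frac{b_i}{b_j}-\frac{b_j}{b_i}+\frac{\xi^T\Delta\Sigma_i\Delta\xi+(\xi^TB_j\delta)^2}{b_j}+\frac{\xi^T\Delta\Sigma_j\Delta\xi+(\xi^TB_i\delta)^2}{b_i}.$$
The first three terms have a nonpositive sum. Take $\xi$ uniformly distributed on the sphere. Since $I\preceq\kappa\Sigma_j$,
$$\mathbb E\,\xi^T\Delta\Sigma_i\Delta\xi\le\frac\kappa k\operatorname{tr}(\Sigma_j\Delta\Sigma_i\Delta),\qquad \mathbb E(\xi^TB_j\delta)^2\le\frac\kappa k\,\delta^TB_j\delta .$$
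The same holds with $i$ and $j$ exchanged. The expected fall is thus at most $2\kappa^2e_{ij}/k$. Sum over the pairs with weights $\pi_i\pi_j$. ∎

*Proof of Theorem 3(i):* Take $\mathcal P_0=N(0,I)$. For each $j$, form three members of $\mathcal S_n^k$. The first is spanned by eigenvectors of $\Sigma_j$ with the $k$ largest values of $\phi$. The second contains $\mu_j$, and the third contains $\Sigma_j^{-1}\mu_j$.

These subspaces maximize the three terms of (1), respectively. For the first term, interlacing bounds the eigenvalues above $1$ on any $V$ by the largest eigenvalues of $\Sigma_j$, and those below $1$ by the smallest. Now $\Psi^*$ is a sum of $3m$ nonnegative terms, one of which is at least $\Psi^*/(3m)$. The best of the $3m$ subspaces is therefore a suitable start. ∎

## Construction of the Populations:

The examples contain two independent $k$-dimensional subspaces $E_0$ and $E_1$. The second is better, but a small part of it is worth too little to pay for what must be removed from the first. We arrange this for a limiting criterion and then pass to actual populations.

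**Proposition 6.** Let $F_\eta$, $\eta>0$, be continuous functions on $\mathcal S_n^k$. Suppose that a function $f$ and subspaces $E_0,E_1$ satisfy the following as $\eta\to0$.

a) $\limsup F_\eta(V_\eta)\le f(V)$ along every sequence with $V_\eta\to V$.

b) $F_\eta(E_\nu)\to f(E_\nu)$ for $\nu=0,1$, and $f(E_0)>0$.

c) $f(V)<f(E_0)$ for all $V\ne E_0$ in an open set containing $\mathcal N(E_0)$.

Then for small $\eta$ there is a start from which $F_\eta$ is constant along every run. The ratio of $\max F_\eta$ to this constant is at least $f(E_1)/f(E_0)-o(1)$.

*Proof:* Inside the open set, choose a compact neighborhood $\mathcal C$ of the compact set $\mathcal N(E_0)$. By (a), (b) and (c), all maximizers of $F_\eta$ on $\mathcal C$ converge to $E_0$, and the maximum converges to $f(E_0)$.

A subspace $V$ near $E_0$ equals $OE_0$ for an orthogonal $O$ near the identity. Hence $\mathcal N(V)=O\mathcal N(E_0)\subset\mathcal C$. For small $\eta$, a run that starts at a maximizer on $\mathcal C$ therefore remains among these maximizers. Finally, $\max F_\eta\ge F_\eta(E_1)$. ∎

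**Definition 3.** A *model* consists of positive semidefinite matrices $R_1,\dots,R_m$ with sum $I$, and a positive definite operator $K_i$ on each kernel $L_i=\ker R_i$. For subspaces $X\subset L_i$ and $V\subset\mathbb R^n$, put
$$h_i(X)=\operatorname{tr}\bigl[(K_i^{-1})_X\bigr]^{-1},\qquad f(V)=\sum_ih_i(V\cap L_i),$$
with $h_i(0)=0$.

**Definition 4.** A *trap of ratio $w$* is a model together with $E_0,E_1\in\mathcal S_n^k$ such that:

i) $E_0\cap E_1=0$, and each $E_\nu\cap L_i$ is invariant under $K_i$;

ii) $f(E_1)=wf(E_0)>0$;

iii) $f(V)<f(E_0)$ whenever $V\ne E_0$ and $\dim(V\cap E_1)\le r$.

**Proposition 7.** Suppose that a trap of ratio $w$ exists. For either criterion, any priors and any $\varepsilon>0$, there are populations with mean zero and a start for which every run has $\Psi^*\ge(w-\varepsilon)\Psi_\infty$.

*Proof:* The set $\{V:\dim(V\cap E_1)\le r\}$ is open and contains $\mathcal N(E_0)$. We need only verify (a) and (b) of Proposition 6. Operators on $L_i$ are extended by zero on $L_i^\perp$.

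Case i) $\Psi=D$. Take $\Sigma_i=\pi_i^{-1}R_i+\eta\pi_iK_i^{-1}$ and $F_\eta=2\eta D$. Then $T=I+O(\eta)$, and
$$2D(V)=\sum_i\pi_i\operatorname{tr}\bigl((\Sigma_i)_V^{-1}T_V\bigr)-k .$$
So $F_\eta$ differs, uniformly by $o(1)$, from
$$\sum_i\operatorname{tr}\bigl[(\eta^{-1}\pi_i^{-2}R_i+K_i^{-1})_V\bigr]^{-1}.$$
This function is continuous in $V$. It decreases to $f(V)$ as $\eta\downarrow0$, because the kernel of $(R_i)_V$ is $V\cap L_i$. Both (a) and (b) follow.

Case ii) $\Psi=\Lambda$. Take $\Sigma_i=\pi_i^{-1}R_i+\eta^{K_i/\pi_i}$ and $F_\eta=2\Lambda/\log(1/\eta)$. Again $T\to I$.

Let $V_\eta\to V$ and fix $i$. Let $\lambda_1\ge\dots\ge\lambda_k$ be the eigenvalues of $[(K_i^{-1})_{V\cap L_i}]^{-1}$, padded with zeros. Fix $a$, and let $X$ be spanned by the eigenvectors of $K_i$ with eigenvalues greater than $\lambda_a$. The minimax principle gives $\dim(V\cap X)<a$. Hence the $a$-th smallest eigenvalue of $(I-Q_X)_{V_\eta}$ stays away from zero.

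For $\eta\le1$, the matrix $\Sigma_i$ dominates a fixed positive multiple of $\eta^{\lambda_a/\pi_i}(I-Q_X)$. So the $a$-th smallest eigenvalue of $(\Sigma_i)_{V_\eta}$ is eventually at least a fixed positive multiple of $\eta^{\lambda_a/\pi_i}$. Taking logarithms and summing over $a$ and $i$ proves (a).

For $V=E_\nu$, the subspace $E_\nu\cap L_i$ is invariant under $\Sigma_i$, with eigenvalues exactly $\eta^{\lambda_a/\pi_i}$. The remaining eigenvalues of $(\Sigma_i)_V$ are bounded above. This gives the reverse inequality, and hence (b). ∎

We first build traps for many populations. The dimension count below is of the kind used by Reineke [9] to obtain dimension expanders.

**Proposition 8.** For $q\ge1$ and $1\le\ell\le k$, there are $\ell$-dimensional subspaces $L_1,\dots,L_q$ of $\mathbb R^k$ for which
$$g(U)=\frac1{q\ell}\sum_i\dim(U\cap L_i)$$
has the following properties.

i) If $\dim U=u<k$ and $\ell\le(k-u)/2+1$, then $g(U)\le2u/(q\ell)$.

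ii) If $q\ell\ge16k$ and $U$ has codimension $u$, then $g(U)\le1-\frac34\min\{1,u/\ell\}$.

*Proof:* Fix $U$ of dimension $u$. The subspaces $L$ with $\dim(U\cap L)=a$, if there are any, form a manifold of codimension $a(k-\ell-u+a)$ in $\mathcal S_k^\ell$. The subspace $U$ varies in a manifold of dimension $u(k-u)$. Hence, for almost every choice of $L_1,\dots,L_q$, every $U$ satisfies
$$\sum_ia_i(k-\ell-u+a_i)\le u(k-u),\qquad a_i=\dim(U\cap L_i).\tag{2}$$
Indeed, for each of the finitely many patterns $(u,a_1,\dots,a_q)$ violating (2), the tuples admitting it are the smooth image of a manifold of too small a dimension.

In (i), the factor $k-\ell-u+a_i$ is at least $(k-u)/2$ whenever $a_i\ge1$. So $\sum a_i\le2u$.

In (ii), assume $u\ge1$. Put $b_i=\ell-a_i$ and $h=\min\{\ell,u\}$, so that $0\le b_i\le h$. Applied in dimension $k-u$, inequality (2) gives $\sum_i(\ell-b_i)(u-b_i)\le uk$. Therefore
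$$\frac1q\sum_i(1-b_i/h)^2\le\frac k{q\ell}\le\frac1{16}.$$
By the Cauchy–Schwarz inequality, the mean of the $b_i$ is at least $3h/4$. ∎

**Proposition 9.** If $m\ge128$ and $n\ge2k$, there is a trap of ratio at least $1+c\rho$.

*Proof:* Put $q=\lfloor m/2\rfloor$ and $\ell_0=\lceil16k/q\rceil$. Then
$$q\ge m/3,\qquad \ell_0\le\min\{k,\;k/4+1\},\qquad \ell_0\le49\max\{1,k/m\}.$$
Choose independent $E_0,E_1\in\mathcal S_n^k$. By Proposition 8, place $q$ subspaces of dimension $\ell_0$ in $E_0$, and $q$ subspaces of a dimension $\ell_1$, chosen below, in $E_1$. Let $g_0,g_1$ be the corresponding functions. These subspaces are the $L_i$, with $L_m=0$ if $m$ is odd.

Choose positive semidefinite $R_i$ with these kernels. Their sum is positive definite, and we take it as the inner product. For any $w>0$, scalar operators $K_i$ then give
$$f(V)=g_0(V\cap E_0)+w\,g_1(V\cap E_1),\qquad f(E_0)=1,\quad f(E_1)=w .$$

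Let $V\ne E_0$ and $u=\dim(V\cap E_1)\le r$. Write $x(u)=\min\{1,u/\ell_0\}$. The codimension of $V\cap E_0$ in $E_0$ is at least $\max\{1,u\}$. By Proposition 8(ii), $f(V)<1$ if $u=0$. For $u\ge1$, it gives
$$g_0(V\cap E_0)\le1-\tfrac34x(u).$$
We make two different choices of $\ell_1$ and $w$, and check that $f(V)<1$ for $1\le u\le r$.

Case i) Take $\ell_1=\lceil(k-r)/2\rceil$ and $w=q\ell_1/(4\max\{r,\ell_0\})$. Proposition 8(i) gives
$$w\,g_1(V\cap E_1)\le\frac u{2\max\{r,\ell_0\}}\le\tfrac12x(u),$$
so $f(V)<1$. This trap has $w\ge\rho/1176$.

Case ii) Take $\ell_1=\ell_0$ and $w=1+\frac12x(k-r)$. By Proposition 8(i), on subspaces of dimension at most $d\le k/2$, both $g_0$ and $g_1$ are at most $d/(8k)\le x(d)/8$.

If $u\le k/2$, then $f(V)\le1-\frac34x(u)+\frac3{16}x(u)<1$. If $k/2<u\le r$, put $x=x(k-u)\ge x(k-r)$. Then
$$f(V)\le\tfrac18x+(1+\tfrac12x)(1-\tfrac34x)<1 .$$
This trap has
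$$w-1\ge\tfrac1{98}\min\{1,m(k-r)/k\}\ge\tfrac1{196}\min\{1,\rho\}.$$
For the last inequality, note that $m(k-r)/k\ge1$ if $r\le k/2$, and that $\rho\le2m(k-r)/k$ otherwise.

Use Case i) when $\rho\ge2352$, and Case ii) when $\rho<2352$. ∎

With only three populations, we need the operators $K_i$ as well as their domains. Part (i) of the next proposition is a version of the fact that random matrices form quantum expanders [10]. We use Szarek's theorem [11]: for $0<\delta\le1$, the orthogonal projections of rank $y$ on $\mathbb R^N$ have a $\delta$-net in the operator norm with at most $(C_0/\delta)^{y(N-y)}$ members, where $C_0$ is absolute.

**Proposition 10.** There is an absolute $\gamma\in(0,1]$ such that the following hold for every $N\ge1$.

i) There are symmetric $N\times N$ matrices $G_1,G_2$ of norm at most $1$ such that every orthogonal projection $Q$ of rank $y$ satisfies
$$\|[Q,G_1]\|_F^2+\|[Q,G_2]\|_F^2\ge\gamma\,y(N-y)/N .$$

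ii) For $1\le q\le N$, there are symmetric $N\times N$ matrices $G_1,\dots,G_q$ with $\|\sum z_iG_i\|\le|z|$ for all $z\in\mathbb R^q$, and with $\sum\|G_i\|_F^2\ge\gamma qN$.

*Proof:* Take $q\le2N$ independent symmetric Gaussian matrices, with variance $1/N$ off the diagonal and $2/N$ on it. For unit vectors $z$ and $x$, the number $x^T(\sum z_iG_i)x$ has distribution $N(0,2/N)$. A $\frac12$-net for $z$ and a $\frac14$-net for $x$ contain at most $5^q9^N$ pairs, and they control the supremum within a factor $4$. Hence, for an absolute $C_1$, with probability at least $3/4$,
$$\Bigl\|\sum z_iG_i\Bigr\|\le C_1|z|\quad\text{for all }z.\tag{3}$$

We also use the chi-square bound $\Pr(\chi_d^2\le\tau d)\le(e\tau)^{d/2}$. The sum $\sum\|G_i\|_F^2$ is distributed as $\frac2N\chi^2_{qN(N+1)/2}$, so it exceeds $qN/12$ with probability more than $1/2$. Division by $C_1$ proves (ii).

For (i), take $q=2$, $0<y<N$ and $d=y(N-y)$. Let $\omega(Q)^2$ denote the sum of the two squared commutator norms. For fixed $Q$, it is distributed as $\frac2N\chi^2_{2d}$. The probability that $\omega\le12C_1\delta\sqrt{d/N}$ somewhere on Szarek's net is therefore at most $(36eC_0C_1^2\delta)^d$. Fix an absolute $\delta\le1$ making the base at most $1/4$. The sum of these probabilities over $y$ is at most $(N-1)4^{-(N-1)}\le1/4$.

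Choose matrices that avoid all these events and satisfy (3). Given $Q$, take $Q'$ in the net with $\|Q-Q'\|\le\delta$. The difference has rank at most $2\min\{y,N-y\}\le4d/N$. So (3) gives $|\omega(Q)-\omega(Q')|\le6C_1\delta\sqrt{d/N}$, and hence $\omega(Q)\ge6C_1\delta\sqrt{d/N}$. Divide by $C_1$. ∎

**Proposition 11.** If $m\ge3$ and $n\ge2k$, there is a trap of ratio at least $1+\gamma(k-r)/(3000k)$.

*Proof:* The idea is that three lines in a plane serve three populations at the cost of two features. We use many copies of this configuration, and couple them through the matrices of Proposition 10(i).

*The operators.* Put $N=\lceil k/2\rceil$ and take $G_1,G_2$ from Proposition 10(i). If $k$ is even, let $S=2I+G_1/10$ and $E=0$. If $k$ is odd, obtain $S$ from $2I+G_1/10$ by lowering one least eigenvalue to $3/2$, and let $E$ be the line of its eigenvector. This does not decrease any difference between eigenvalues, so in both cases
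$$\|[Q,S]\|_F\ge\|[Q,G_1]\|_F/10 .$$
Define
$$A_1=S/2+G_2/20,\qquad A_2=S/2-G_2/20,\qquad A_3=(3I-S)|_{E^\perp}.$$
All their eigenvalues lie in $[0.7,1.1]$. Put $v=\frac32-\gamma(k-r)/(2000k)$, so that $v>1.1$.

*The model.* Split $\mathbb R^n$ orthogonally into a $k$-dimensional subspace $E_0$, a $k$-dimensional subspace
$$E_1=(\mathbb R^2\otimes E^\perp)\oplus E,$$
and a remainder. Let $p_1,p_2,p_3$ be unit vectors in $\mathbb R^2$ with sum zero. For $x=x'+x''\in E^\perp\oplus E=\mathbb R^N$, put
$$\iota_1x=p_1\otimes x'+x'',\qquad \iota_2x=p_2\otimes x'-x'',\qquad \iota_3x=p_3\otimes x'.$$

Define $R_1,R_2,R_3$ blockwise. On $\mathbb R^2\otimes E^\perp$ they are $\frac23(I-p_ip_i^T)\otimes I$. They are the scalars $(0,0,1)$ on $E$, $(0,\frac12,\frac12)$ on $E_0$, and $(\frac13,\frac13,\frac13)$ on the remainder. Their sum is $I$, and their kernels are
$$L_1=\iota_1\mathbb R^N\oplus E_0,\qquad L_2=\iota_2\mathbb R^N,\qquad L_3=\iota_3E^\perp .$$
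If $m>3$, multiply these three matrices by $3/m$ and put $R_i=I/m$ for $i>3$.

Let $K_i$ be $A_i$, transported by the isometry $\iota_i$, and let $K_1=vI$ on $E_0$. Then Definition 4(i) holds, and
$$f(E_0)=vk,\qquad f(E_1)=\operatorname{tr}S+\operatorname{tr}A_3=\tfrac32k .$$
The ratio is as stated. It remains to verify Definition 4(iii).

*Counting dimensions.* Let $\dim(V\cap E_1)\le r$. Put $X_i=V\cap L_i$ and
$$Y=\{x\in\mathbb R^N:\iota_1x,\iota_2x,\iota_3x\in V\}.$$
Let $\bar Y$ be the projection of $Y$ to $E^\perp$. Write $y=\dim Y$, $\bar y=\dim\bar Y$ and $u=y+\bar y$. The subspace $\iota_1Y+\iota_2Y$ of $V\cap E_1$ has dimension $2y-\dim(Y\cap E)=u$, so $u\le r$.

The triples in $L_1\times L_2\times L_3$ with sum zero are exactly the triples $(\iota_1x,\iota_2x,\iota_3x)$. Hence $\sum\dim X_i-y\le k$, which says that
$$\sum_{i=1}^3\bigl(\dim X_i-\dim\iota_iY\bigr)\le k-u .$$
By interlacing, adding one dimension to a subspace of $L_i$ increases $h_i$ by at most $\|K_i\|\le v$. Therefore
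$$f(V)\le\sum_{i=1}^3h_i(\iota_iY)+v(k-u).\tag{4}$$

*Estimating the sum.* For positive definite $A$, the matrix $[(A^{-1})_Y]^{-1}$ is the Schur complement in $A$ of the block on $Y^\perp$. Consequently
$$\operatorname{tr}[(A^{-1})_Y]^{-1}\le\operatorname{tr}(Q_YA)-\frac{\|[Q_Y,A]\|_F^2}{2\|A\|}.\tag{5}$$
Moreover,
$$\sum_{i=1}^2\|[Q_Y,A_i]\|_F^2=\tfrac12\|[Q_Y,S]\|_F^2+\tfrac1{200}\|[Q_Y,G_2]\|_F^2\ge\frac{\gamma\,y(N-y)}{200N}.$$

The matrix $S-\frac32I$ is positive semidefinite and vanishes on $E$, and $Y\subset\bar Y\oplus E$. Thus $\operatorname{tr}Q_Y(S-\frac32I)\le\operatorname{tr}Q_{\bar Y}(S-\frac32I)$. Rearranging gives
$$\operatorname{tr}(Q_YS)+\operatorname{tr}Q_{\bar Y}(3I-S)\le\tfrac32u .$$
Finally, $y\ge u/2$, $N-y\ge(k-u)/2$ and $N\le k$. Apply (5) to $A_1,A_2$ on $Y$ and to $A_3$ on $\bar Y$, and substitute in (4). The result is
$$f(V)\le\tfrac32u-\frac{\gamma u(k-r)}{1760k}+v(k-u).$$
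By the choice of $v$, this is less than $vk$ if $u\ge1$.

If $u=0$, then $\sum\dim X_i\le k$ and $f(V)\le\sum\operatorname{tr}(Q_{X_i}K_i)\le vk$. The eigenvalue $v$ occurs only for $K_1$ on $E_0$, so equality forces $V=E_0$. ∎

*Proof of Theorem 1(ii):* If $m\ge128$, use Proposition 9. If $3\le m<128$, then $\rho\le128^2(k-r)/k$, and we use Proposition 11. In both cases there is a trap of ratio at least $1+c\rho$. Apply Proposition 7 with $\varepsilon=c\rho/2$, and change coordinates so that the start is $[I_k|Z]$. ∎

*Proof of Theorem 2(ii):* Since $D^*\ge D_\infty$, we may assume $m\ge4$. Put $q=\min\{\lfloor m/2\rfloor-1,k\}$, which is at least $\min\{m,k\}/5$. Take orthogonal $E_0,E_1\in\mathcal S_n^k$. Place on $E_1$ the matrices $G_1,\dots,G_q$ of Proposition 10(ii), extended by zero, and put $G_0=\sqrt2\,Q_{E_0}$.

Give all populations mean zero. Give $2q+2$ of them the covariances $I\pm\eta G_i$, $0\le i\le q$, and give the rest covariance $I$. The bound $\kappa$ holds for small $\eta$, and $T=I$. Expanding the inverses gives, uniformly in $V$,
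$$m\eta^{-2}D(V)\longrightarrow f(V)=\sum_{i=0}^q\|(G_i)_V\|_F^2 .$$

Put $\tau=k-\operatorname{tr}(Q_VQ_{E_0})$, which vanishes only at $V=E_0$. The term $i=0$ is at most $2(k-\tau)$. For an orthonormal basis $x_1,\dots,x_k$ of $V$, the other terms have sum
$$\sum_{a,b}\sum_{i\ge1}(x_a^TG_ix_b)^2\le\sum_{a,b}|Q_{E_1}x_a|^2\,|Q_{E_1}x_b|^2\le\tau^2 .$$
Hence $f(V)<2k=f(E_0)$ whenever $0<\tau<2$. The open set $\{\tau<2\}$ contains $\mathcal N(E_0)$, because $r=1$. Since $f(E_1)\ge\gamma qk$, Proposition 6 gives the assertion. ∎

The last construction encodes independent sets by linear equations, in the manner of Amaldi and Kann [12]. We use Zuckerman's theorem [13]: for every $\varepsilon>0$, it is NP-hard to approximate the largest independent set of an $N$-vertex graph within a factor $N^{1-\varepsilon}$.

*Proof of Theorem 3(ii):* Given a graph on $\{1,\dots,N\}$, take $m=n=N+1$ and $M=8N$. Number the populations and coordinates from $0$ to $N$.

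Population $0$ has mean $2Mm\,e_0$, where $e_0$ is the first coordinate vector, and covariance $MI$. For $i\ge1$, population $i$ has mean zero and covariance form
$$\sigma_i(x)=x_0^2+M\Bigl[(x_i-x_0)^2+\sum_{j\sim i}x_j^2\Bigr]+|x|^2/M ,$$
where $j\sim i$ denotes adjacency. All $m$ variances of the feature $x$ lie between $|x|^2/M$ and $3M|x|^2$. The one-dimensional formula for $D$ therefore gives
$$\frac{D(\mathbb Rx)}{2M^2}=\sum_{i=1}^N\frac{x_0^2}{\sigma_i(x)}+\theta,\qquad0\le\theta\le1 .$$
Here $\theta$ consists of the variance ratios, which contribute at most $3/4$, and the term $Nx_0^2/(M|x|^2)\le1/8$.

Suppose $x_0=1$. The vertices for which the bracket is less than $1/4$ form an independent set $J(x)$. Each other vertex contributes at most $4/M$ to the sum. So
$$D(\mathbb Rx)/(2M^2)\le|J(x)|+2 .$$
When $x_0=0$, this holds with $J(x)$ empty.

Conversely, let $J$ be a largest independent set. Take $x_0=1$ and let $(x_1,\dots,x_N)$ be the indicator of $J$. Then $\sigma_i(x)\le2$ for $i\in J$, so $D^*/(2M^2)\ge|J|/2$.

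A feature with $D\ge m^{-1+\varepsilon}D^*$ thus yields an independent set of size at least $m^{-1+\varepsilon}|J|/6$, namely $J(x)$ or a single vertex. By Zuckerman's theorem, this cannot be done in polynomial time unless P = NP. ∎
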